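# Likelihood inference without moments: Wilks' theorem for almost every ergodic first-order Poisson vector autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear Poisson vector autoregressions can be fitted as generalized linear models, which makes standard errors and deviance tests readily available. When lagged counts enter untransformed, however, the process can be ergodic while some components have no finite moment of any positive order. The Fisher information is then infinite, and no deterministic normalization stabilizes the observed information. This paper shows that the usual inference is nevertheless asymptotically correct for first-order processes of any fixed dimension. For every sparsity pattern and almost every ergodic parameter with that pattern, likelihood ratio and Wald statistics for true linear hypotheses have chi-squared limits, and $t$-ratios have standard normal limits. The fitted model must contain the true edges. It may also contain absent edges out of components with finite moments, which are identified by linear programming. The regression coefficients of the remaining components are estimated faster than any power of the series length. Neither the exceptional set nor the restriction on absent edges can be removed. In one example, a nominal 5% likelihood ratio test of two absent edges rejects with probability tending to one.

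## 1 Introduction

The Poisson generalized vector autoregressive (GVAR) model regresses each of several count series on the preceding counts through a log link. Ruiz (2020) gave a graphical condition under which first-order processes have finite means and variances, and developed methods that select a support set and refit it by maximum likelihood. That thesis closes by asking for ergodicity conditions, in the expectation that they would bring likelihood inference within reach of existing theory (Fahrmeir, 1987).

Ergodicity leaves a considerable gap. If the only edges form an excitatory chain $1\to2\to3$, the process is ergodic, but the third component has no finite moment of positive order. The same happens on open subsets of the full parameter space. In such cases a bounded number of extreme observations carries almost all of the information about some parameters, however long the series is.

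**Related work.** Classical likelihood theory for dependent data, including its versions with random limiting information, uses a deterministic normalization of the information matrix (Sweeting, 1980; Basawa and Scott, 1983; Wong, 1986). For log-linear count models, asymptotic normality has been obtained by replacing lagged counts with their logarithms and imposing contraction conditions (Fokianos and Tjøstheim, 2011; Fokianos et al., 2020; Armillotta and Fokianos, 2024). Without the logarithm, error bounds are available when all effects are inhibitory (Hall et al., 2019) or are clipped (Mark et al., 2017).

Heavy tails usually change the form of inference. Autoregressions with regularly varying innovations have nonstandard limit laws (Davis et al., 1992), and normality can be recovered by downweighting extreme observations (Ling, 2005). Egger et al. (2026) show that standard Poisson pseudo-likelihood inference fails for outcomes with infinite variance. The theory of Lu and Zhu (2026) reaches heavy-tailed softplus count models, but their normality theorem excludes stationary solutions with infinite mean.

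**Contributions.** All results concern first-order ergodic processes of fixed dimension. Components are divided into *light* ones, which have all moments, and *heavy* ones, which have none. The main contributions are:

(i) chi-squared and normal limits for the unmodified likelihood statistics, for almost every parameter with any given sparsity pattern, when the fitted model consists of the true edges and any further edges out of light components;

(ii) under the same conditions, an error bound of $\exp\{-T^{c/\log\log T}\}$ for the coefficients of each heavy component, where $T$ is the series length;

(iii) counterexamples for absent edges out of heavy components and for exceptional parameters.

The normal limits for heavy components do not come from averaging over time. They arise because each dominant observation is a Poisson count with an enormous mean. These counts feed back into later covariates, so their residuals might influence which observations dominate, and feedback of this kind can invalidate regression asymptotics (Lai and Wei, 1982). The central step of the proof excludes this selection effect.

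**Organization.** Section 2 defines the process and the parameter conditions. Section 3 states and proves the main theorem. Section 4 gives the counterexamples, and Section 5 discusses findings, challenges, and future work.

## 2 Poisson GVAR(1) processes

This section introduces the process and its likelihood (Section 2.1), light and heavy components (Section 2.2), and the exceptional parameter set (Section 2.3). Throughout, $c$ and $C$ are positive constants that may depend on the model and may change between occurrences. An event holds *with high probability* (w.h.p.) if its probability tends to one as $T\to\infty$.

### 2.1 Process definition and likelihood

**Process definition.** Let $\nu\in\mathbb R^M$, and let $A$ be an $M\times M$ matrix with rows $a_m'$. The Poisson GVAR(1) process is the Markov chain on $\mathbb Z_+^M$ given by

$$
(X_{t,m}\mid X_{t-1}=x)\overset{indep.}{\sim}\text{Poisson}(\lambda_m(x)),\qquad \lambda_m(x)=\exp\{\nu_m+a_m'x\}.
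$$

The *parents* of $m$ form the set $P_m=\{j:a_{mj}\ne0\}$, which is divided by sign into $P_m^+$ and $P_m^-$. A *site* is a pair $i=(t,m)$. It has count $X_i$, rate $\lambda_i=\lambda_m(X_{t-1})$, and parent sites $(t-1,j)$ for $j\in P_m$. The process is constructed as $X_i=Q(U_i,\lambda_i)$, where $Q(\cdot,\lambda)$ is the Poisson quantile function and the $U_i$ are independent uniform variables, independent of $X_0$.

**Ergodicity.** Every transition has positive probability. The chain is therefore ergodic exactly when it has a stationary distribution $\pi$, and then $\pi(x)>0$ for every $x$.

A sufficient condition is that the graph of positive entries has no cycles. Indeed, the quantile construction gives $X_t\le X_t^+$, where $X^+$ is driven by the positive part of $A$ (compare Ruiz, 2020, Proposition 3.9). Since $X_M^+$ does not depend on $X_0$, the probability that $X_M=0$ is bounded below uniformly in the initial state.

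**Likelihood.** Fix a set $S$ of pairs $(m,j)$ containing the support of $A$. Let $\theta$ collect the true intercepts and the entries $a_{mj}$ with $(m,j)\in S$. Then $\log\lambda_i=\theta'z_i$, where $z_{(t,m)}$ contains $1$ and the fitted lagged counts in the block belonging to $m$, and zeros elsewhere. With sums over sites at times $1,\dots,T$, the log-likelihood and observed information are

$$
\ell(\vartheta)=\sum_i\big(X_i\vartheta'z_i-e^{\vartheta'z_i}\big),\qquad \mathcal J(\vartheta)=\sum_ie^{\vartheta'z_i}z_iz_i'.
$$

Let $\hat\theta$ maximize $\ell$. A true linear hypothesis has the form $\vartheta\in\theta+N$ for a linear subspace $N$. Its likelihood ratio and Wald statistics are

$$
\mathrm{LR}_N=2\Big(\sup\ell-\sup_{\theta+N}\ell\Big),\qquad 
\mathrm W_N=\min_{\vartheta\in\theta+N}(\hat\theta-\vartheta)'\mathcal J(\hat\theta)(\hat\theta-\vartheta).
$$

### 2.2 Light and heavy components

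The following linear programs measure whether an excitatory parent can outgrow all the inhibitory parents.

**Definition 2.1** *(Light and heavy components). Let*

$$
\rho_m=\max_{j\in P_m^+}\ \sup\big\{a_j'x:\ x\in[0,\infty)^M,\ a_l'x\le1\text{ for all }l\in P_m^-\big\},
$$

*with $\rho_m=0$ if $P_m^+$ is empty. Component $m$ and its sites are light if $\rho_m<1$ and heavy if $\rho_m>1$.*

Under the path-length constraint of Ruiz (2020, Proposition 3.7), every $\rho_m$ is zero. By contrast, suppose $M=3$, the entries $a_{21}$ and $a_{32}$ are positive, and all other entries are negative. Then the process is ergodic and $\rho_3=\infty$.

**Lemma 2.2.**

*(i) If $m$ is light and $q>0$, then for all sufficiently small $\eta>0$,*

$$
\sup_x\ \mathbb E\Big(\lambda_{t,m}^q\exp\Big\{\eta\sum_{j\in P_m}X_{t-1,j}\Big\}\ \Big|\ X_{t-2}=x\Big)<\infty.
$$

*(ii) If $m$ is heavy, then for all large $n$ there is a state $y_n$ with $\|y_n\|\le e^{Cn}$ that has the following property. Each $y\in\{y_n,y_n+e_1,\dots,y_n+e_M\}$ satisfies $\log\lambda_m(y)\ge e^{cn}$ and is reached from $0$ in two steps, through a nonzero state, with probability at least $e^{-Cn\log n}$.*

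*In particular, under $\pi$ a light component has all moments, and a heavy component has no finite moment of positive order.*

*Proof.* (i) Put $L=\sum_{l\in P_m^-}\lambda_l(x)$. For $j\in P_m^+$, homogeneity gives $a_j'x\le\rho_m\max(0,\max_{l\in P_m^-}a_l'x)$, so $\lambda_j(x)\le C(1+L)^{\rho_m}$. By the Poisson moment generating function, the logarithm of the expectation is

$$
q\nu_m+\sum_{j\in P_m}\big(e^{qa_{mj}+\eta}-1\big)\lambda_j(x)\le C(1+L)^{\rho_m}-cL.
$$

This is bounded above.

(ii) There are $j\in P_m^+$ and $x\ge0$ with $a_j'x>\max(0,\max_{l\in P_m^-}a_l'x)$. By continuity and homogeneity, $x$ can be taken to be an integer vector. The transition from $0$ to $nx$ has probability at least $e^{-Cn\log n}$.

Let $y_n$ have coordinates $\lfloor\lambda_l(nx)\rfloor$. All these rates lie in $[e^{-Cn},e^{Cn}]$, so each listed state is reached from $nx$ with probability at least $e^{-Cn}$. The rate $\lambda_j(nx)$ grows exponentially in $n$ and exceeds every inhibitory rate by an exponential factor. This gives the bound on $\log\lambda_m(y)$. The assertion about heavy components follows because $\pi(y_n)\ge\pi(0)e^{-Cn\log n}$. □

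### 2.3 Parameters in general position

**Definition 2.3** *(General position). The parameter $(\nu,A)$ is in general position if:*

*(G1) the nonzero entries in each column of $A$ are linearly independent over the rationals;*

*(G2) $\rho_m\ne1$ for every $m$;*

*(G3) there is a $c>0$ such that, for every $m$, nonempty $P\subset P_m$, and $x\in\mathbb Z_+^M$,*

$$
\Big|\sum_{j\in P}a_{mj}\lambda_j(x)\Big|\ge c\,(1+\|x\|)^{-M-1}\max_{j\in P}\lambda_j(x).
$$

**Proposition 2.4.** *For each fixed support of $A$, Lebesgue-almost every parameter with that support is in general position.*

*Proof.* Condition (G1) excludes countably many hyperplanes. Each supremum in Definition 2.1 is positively homogeneous of degree one in the row $a_j$, and rescaling that row leaves the constraints unchanged. At most one rescaling makes the supremum equal to one, so (G2) holds almost everywhere.

For (G3), fix $A$, $m$, $P$, $x$, an index $j\in P$, and all intercepts except $\nu_j$. The inequality $|\sum_{l\in P}a_{ml}\lambda_l(x)|\le\eta\lambda_j(x)$ has the form $|a_{mj}+\beta e^{-\nu_j}|\le\eta$. For small $\eta$ it confines $\nu_j$ to an interval of length $O(\eta)$. Take $\eta=c(1+\|x\|)^{-M-1}$ and sum over $x$. In any bounded set of intercepts, (G3) fails with constant $c$ on a set of measure $O(c)$. Let $c\to0$. □

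## 3 Likelihood inference

The main result is stated first. Its proof controls large counts (Section 3.1), identifies the observations that could dominate the likelihood (Section 3.2), shows that the dominant observations are insensitive to their own residuals (Section 3.3), and expands the likelihood (Section 3.4).

**Theorem 3.1.** *Let $\{X_t\}$ be an ergodic Poisson GVAR(1) process with parameter in general position, started from $\pi$ or from any fixed state. Let $S$ contain the support of $A$, and suppose that $j$ is light whenever $(m,j)\in S$ and $a_{mj}=0$. Then $\hat\theta$ exists and is unique w.h.p., and the following hold as $T\to\infty$.*

*(i) For every subspace $N$ of codimension $r\ge1$, both $\mathrm{LR}_N$ and $\mathrm W_N$ converge in distribution to $\chi^2_r$.*

*(ii) For every vector $g\ne0$,*

$$
\frac{g'(\hat\theta-\theta)}{\{g'\mathcal J(\hat\theta)^{-1}g\}^{1/2}}\overset d\longrightarrow N(0,1).
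$$

*(iii) The block $\hat\theta_m-\theta_m$ is $O_P(T^{-1/2})$ if $m$ is light. If $m$ is heavy, then w.h.p.*

$$
\|\hat\theta_m-\theta_m\|\le\exp\{-T^{c/\log\log T}\}.
$$

The hypotheses of the theorem are assumed for the rest of this section. In Sections 3.1–3.3 the process is stationary unless an initial state is specified. Statements that hold w.h.p. transfer to any initial state $x$ because $\pi(x)>0$.

### 3.1 Large counts

A *live path* is a sequence of sites with nonzero counts, each a parent of the next.

**Lemma 3.2.** *There is an integer $r_0$ with the following property. Uniformly in the initial state, the probability that a live path of $r_0$ sites starts at time $1$ from a site of rate at least $R$ tends to zero as $R\to\infty$. Moreover, the expected time to reach $0$ is bounded uniformly in the initial state.*

*Proof.* Let $L=(j_1,\dots,j_n)$ be a nonempty list of distinct components, and put $\beta=\max(1,\max_{j\notin L}x_j)$. Call $x$ *$\kappa$-ordered along $L$* if $x_{j_k}\ge\kappa x_{j_{k+1}}$ for $k<n$ and $x_{j_n}\ge\kappa\beta$.

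If $m$ is a child of $L$ and $j$ is its first parent in $L$, then $\log\lambda_m(x)=a_{mj}x_j(1+O(1/\kappa))$. Let $L^*$ list the children for which $a_{mj}>0$, ordered first by the position of $j$ and then by decreasing $a_{mj}$. By (G1) there are no ties. For large $\kappa$:

- the log rates along $L^*$, and their successive differences, are at least $c\kappa\beta$;
- the other children of $L$ have log rates at most $-c\kappa\beta$;
- all remaining components have log rates at most $C\beta$.

By the inequalities of Markov and Chebyshev, with probability at least $1-C/\kappa$, the children outside $L^*$ have count zero and the next state is $2\kappa$-ordered along $L^*$ if $L^*$ is nonempty.

This step can be iterated with total failure probability at most $2C/\kappa$. If some sequence $L,L^*,L^{**},\dots$ never became empty, the chain could avoid $0$ forever, contradicting recurrence. There are finitely many lists, so every such sequence becomes empty within some fixed number $r_1$ of steps.

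Now fix any initial state. For one of the values $\Lambda=R^{10^{-k}}$, $k=0,\dots,M$, no rate at time $1$ lies in $[\Lambda^{1/10},\Lambda)$. Let $H$ contain the components with rates at least $\Lambda$. With probability $1-o(1)$, the other counts are at most $\Lambda^{1/5}$.

Each count in $H$ has point probabilities at most $\Lambda^{-1/2}$. Hence, by (G1), with probability $1-o(1)$ the log rates of the children of $H$ and their pairwise differences all exceed $\Lambda^{1/4}$ in absolute value. Other log rates are at most $C\Lambda^{1/5}$. It follows that, with probability $1-o(1)$, the children of $H$ with nonzero counts form a list, possibly empty, along which $X_2$ is $\Lambda$-ordered. A live path from $H$ then stays in the successive lists. The first assertion follows with $r_0=r_1+2$.

Fix $R$ so that the probability in the first assertion is at most $1/4$. With probability at least $3/4$, all sites through time $r_0$ satisfy $X_i\le4Mr_0\lambda_i$. On this event, induction on time gives a constant bound on the count at every site not reached by a live path from a time-$1$ site of rate at least $R$. Thus $X_{r_0}$ lies in a fixed finite set with probability at least $1/2$. From that set the probability of moving to $0$ is bounded below. □

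Put $\mathcal U=[T^{-2},1-T^{-2}]$. For large $T$ and $u\in\mathcal U$, Poisson tail bounds give

$$
Q(u,\lambda)=0\ \text{ if }\lambda\le T^{-2},\qquad |Q(u,\lambda)-\lambda|\le\max(\lambda,\log^4T)^{2/3}.\tag{3.1}
$$

**Lemma 3.3.** *W.h.p., through time $T$, all $U_i$ lie in $\mathcal U$, all light counts are at most $T^{1/4}$, and*

$$
\|z_i\|\le T^C(1+|\log\lambda_i|)\quad\text{for every site }i.\tag{3.2}
$$

*Proof.* The first two assertions follow from union bounds and Lemma 2.2.

Consider a site with rate at least $T^8$. Its point probabilities are at most $T^{-4}$. By (G1), except with conditional probability $O(T^{-3})$, the log rate of each of its children differs by at least $T$ from every other log rate at the same time. This therefore holds for all such sites w.h.p.

Let $i=(t,m)$ have $t\ge3$ and at least one parent. Denote its parents' rates by $\mu_j$ and their maximum by $\mu$. Let $P$ contain those parents whose own parents all have rates below $T^8$, and hence counts at most $2T^8$.

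If $\mu$ is attained outside $P$, it exceeds every other $\mu_j$ by a factor $e^T$. Otherwise $\mu_j\le e^{-T}\mu$ outside $P$, and (G3) applies to $P$ after the irrelevant coordinates of $X_{t-2}$ are set to zero. In both cases,

$$
\Big|\sum_{j\in P_m}a_{mj}\mu_j\Big|\ge cT^{-8(M+1)}\mu.
$$

By (3.1), either $\mu\le T^{25(M+1)}$ or $|\log\lambda_i|\ge cT^{-8(M+1)}\mu$. Any additional covariates are light, so $\|z_i\|\le C(\mu+T)$, which gives (3.2). Sites without parents satisfy $\|z_i\|\le CT$, and the covariates at times $1$ and $2$ are $O_P(1)$. □

### 3.2 Candidate observations

If there are no heavy components, the proof can continue at Section 3.4. Otherwise, let $d$ be the total dimension of the heavy blocks of $\theta$, and regard $z_i$ as a vector in $\mathbb R^d$ for each heavy site. Put

$$
w_i=\lambda_i^{1/2}z_i,\qquad J=\sum_{i\text{ heavy}}w_iw_i',\qquad R_T=T^{c_0/\log\log T},\qquad h_0=\log^2T,
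$$

where $c_0>0$ is sufficiently small. Note that $R_T$ exceeds every power of $\log T$.

The next lemma compares the data with an independent, shorter sample. It applies a familiar exchangeability argument for leverages (see Cohen et al., 2015) to regeneration cycles.

**Lemma 3.4.** *For each $\epsilon>0$ there is a random positive definite matrix $J_0$, independent of the process, such that, with $q_i=w_i'J_0^{-1}w_i$:*

*(i) $J_0\succeq e^{R_T}\mathrm{Id}$ w.h.p.;*

*(ii) $\sum_i\mathbb P(q_i\ge1)\le C/\epsilon$;*

*(iii) for fixed $\gamma>0$, the contribution to $J$ from any given time interval of length at least $\gamma T$ dominates $J_0/2$ with probability at least $1-C\epsilon/\gamma-o(1)$.*

*Proof.* A cycle consists of the states visited from $0$ until just before the next return to $0$. Its information is the sum of the matrices $w_iw_i'$ determined by those states. Let $J_1$ be the information of $n=\lfloor\epsilon T\rfloor$ independent auxiliary cycles, and put $J_0=\mathrm{Id}+J_1$.

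(i) Apply Lemma 2.2(ii) with index $k=\lfloor c\log T/\log\log T\rfloor$ and $c$ small. A cycle visits each listed state with probability at least $T^{-1/2}$, so all of them are visited w.h.p. The values of an affine function at $y_k,y_k+e_1,\dots,y_k+e_M$ determine its coefficients through a linear map of norm at most $e^{Ck}$. These visits therefore contribute at least $\exp\{e^{ck}-Ck\}\mathrm{Id}$ to the corresponding block.

(ii) Let $J_*$ be the information of one further cycle. Exchangeability gives

$$
\mathbb E\operatorname{tr}\{(J_0+J_*)^{-1}J_*\}\le d/(n+1).
$$

If the cycle contains a site with $q_i\ge1$, this trace is at least $1/2$. Such a site therefore occurs with probability at most $2d/(n+1)$. After its first occurrence the expected remaining cycle length is bounded, by Lemma 3.2. The expected number of such sites per cycle is thus at most $C/n$, and the cycle formula for $\pi$ gives (ii).

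(iii) W.h.p. the interval contains the first $n'=\lfloor\gamma\pi(0)T/2\rfloor$ cycles after its start. Let $J_2$ be their information. Exchangeability gives

$$
\mathbb E\operatorname{tr}\{(\mathrm{Id}+J_1+J_2)^{-1}J_1\}\le dn/(n+n').
$$

When the trace is at most $1/2$, one has $J_1\preceq\mathrm{Id}+J_2$. The argument for (i) also gives $J_2\succeq2\,\mathrm{Id}$ w.h.p., and then $J_0\preceq2J_2$. □

Fix $\epsilon$, and call a heavy site a *candidate* if $q_i\ge e^{-h_0}$. W.h.p. every candidate satisfies $\lambda_i\|z_i\|^2\ge e^{R_T-h_0}$. By (3.2),

$$
\log\lambda_i\ge R_T/2\quad\text{for every candidate }i.\tag{3.3}
$$

Some parent of a candidate therefore has count at least $cR_T$. By (3.1) and tightness of $X_0$, w.h.p. every candidate has a parent site at a positive time with rate at least $R_T^{1/2}$. Such a parent is called a *handle*. Although candidates are rare, the counts at their handles avoid small prescribed sets.

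**Lemma 3.5.** *For each heavy site $i$ and handle $p$, let $E_{ip}$ be a set of at most $\log^C(T\lambda_p)$ integers, determined by $X_0$, $J_0$, and the uniforms other than $U_p$. Then w.h.p. no candidate $i$ has a handle $p$ with $X_p\in E_{ip}$.*

*Moreover, w.h.p. there are at most $\log T$ candidates, and no live path of $r_0$ sites starts from a site of rate at least $T$ at the time of a candidate.*

*Proof.* Condition on all the underlying variables except $U_p$, and write $\mu=\lambda_p$. As a function of $k=X_p$,

$$
q_i=f(k)=e^{ak}\{\alpha(k-k_0)^2+\beta\},\qquad a\ne0,\quad\alpha,\beta\ge0.
$$

Let $\sigma$ be the sign of $a$. For all but at most two integers $l\ge1$, one has $|k+\sigma l-k_0|\ge1$, and consequently

$$
f(k+\sigma l)\ge e^{|a|l}(l+1)^{-2}f(k).\tag{3.4}
$$

By (3.1), only values with $|k-\mu|\le\mu^{2/3}$ need be considered. For these values and $l\le\mu^{1/4}$, the Poisson probabilities at $k$ and $k+\sigma l$ have ratio $1+o(1)$. If also $f(k)\ge e^{-h_0}$, then (3.4) gives $f(k+\sigma l)\ge1$ for all but $O(h_0)$ of these $l$. Hence, conditionally,

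$$
\mathbb P(X_p=k)\le4\mu^{-1/4}\,\mathbb P(q_i\ge1).
$$

Sum over $k\in E_{ip}$ and then over $i$ and $p$. Since $\mu^{-1/4}\log^C(T\mu)\to0$ uniformly for $\mu\ge R_T^{1/2}$, Lemma 3.4(ii) proves the first assertion.

By (3.4), the set $\{k:e^{-h_0}\le f(k)<1\}$ has $O(h_0)$ elements. Applying the first assertion to it shows that w.h.p. every candidate has $q_i\ge1$. The expected number of such sites is bounded, and the event $q_i\ge1$ is determined by $J_0$ and the preceding state. The remaining assertions follow from Markov's inequality, the Markov property, and Lemma 3.2. □

### 3.3 Stability of the dominant observations

For a subspace $V\subset\mathbb R^d$, fix a matrix $G_V$ whose columns form a basis of $V$. For a set $I$ of $\dim V$ heavy sites, listed by time and then by component, define

$$
D_V(I)=\det(G_V'z_i)_{i\in I},\qquad \operatorname{vol}_V(I)=D_V(I)^2\prod_{i\in I}\lambda_i.
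$$

Let $B_V$ maximize the volume, with ties broken by a fixed rule. When the maximum is positive, define $c_i=(c_{ib})_{b\in B_V}$ by $G_V'w_i=\sum_bc_{ib}G_V'w_b$. As in the maximal-volume method of matrix approximation (Goreinov and Tyrtyshnikov, 2001), Cramer's rule gives

$$
c_{ib}^2=\frac{\operatorname{vol}_V\big((B_V\setminus\{b\})\cup\{i\}\big)}{\operatorname{vol}_V(B_V)}\le1\qquad(i\notin B_V).\tag{3.5}
$$

The light components enter through the truncated score

$$
\zeta=T^{-1/2}\sum_{i\text{ light}}\mathbb 1\{\lambda_i>T^{-2}\}(X_i-\lambda_i)z_i.
$$

**Proposition 3.6.** *Fix finitely many subspaces $V$ and an integer $r\ge1$. The following hold w.h.p.*

*(i) $J\succeq e^{R_T}\mathrm{Id}/2$. Each $B_V$ is the unique maximizer, its sites satisfy $\log\lambda_b\ge R_T/2$, and $\|c_i\|\le T^{-5}$ for every heavy site $i\notin B_V$.*

*(ii) Let $b$ belong to one of the sets $B_V$. Replace $U_b$ by any value in $\mathcal U$ and recompute the trajectory. Then all the sets $B_V$, the signs of $D_V(B_V)$, and $\zeta$ are unchanged.*

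*(iii) In each heavy component, the $r$th largest rate is at least $T^5$ times the $(r+1)$th largest, and the latter is at least $e^{R_T/2}$.*

*Proof.* The statements do not involve $J_0$. It therefore suffices to prove them with probability at least $1-C\epsilon-o(1)$ for every $\epsilon$. By Lemma 3.4, it may be assumed that $J_0\succeq e^{R_T}\mathrm{Id}$ and that the first and last thirds of the sample each contribute at least $J_0/2$ to $J$.

*Step 1: only candidates can maximize the volume.* By (3.5), the matrix $\Gamma=\sum_ic_ic_i'$ has norm at most $dMT$. Whenever $J\succeq J_0/2$,

$$
\frac{\|c_i\|^2}{dMT}\le c_i'\Gamma^{-1}c_i=\sup_{\delta\in V\setminus\{0\}}\frac{(w_i'\delta)^2}{\delta'J\delta}\le2q_i.
$$

Thus every maximizer consists of candidates, and $\|c_i\|\le T^{-5}$ for every noncandidate. The case $V=\{0\}$ is trivial.

*Step 2: a family of trajectories.* Fix a heavy site $b$ at time $t$ and a handle $p$ of rate $\mu$. Hold $X_0$, $J_0$, and all uniforms except $U_p$ and $U_b$ fixed, with those uniforms in $\mathcal U$. For each integer $k$ with $|k-\mu|\le\mu^{2/3}$ and each $u\in\mathcal U$, run the recursion with $X_p=k$ and $U_b=u$. Every count and rate is now a function of $(k,u)$.

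Put $h=\log^2(T\mu)$. Let $c_*$ be the smallest nonzero value of $|\sum_mn_ma_{mj}|$ over columns $j$ and integers $|n_m|\le2d+1$.

A function $F$ is *steep* on an integer interval $\mathcal K$ if, for one fixed sign $\sigma$,

$$
\sigma\{F(k+1,u')-F(k,u)\}\ge c_*/2\quad\text{for all }k,k+1\in\mathcal K\text{ and }u,u'\in\mathcal U.
$$

It is *slow* if $F(k',u')-F(k,u)=o(1)$ uniformly for $|k'-k|\le1$. All $o(1)$ bounds below are uniform in the fixed variables.

For a steep $F$, deleting a block of at most $4h/c_*+1$ integers leaves at most two intervals. On one, $F\ge h$ for all $(k,u)$, and on the other $F\le-h$. This operation is called *cutting at $F$*. Making $n$ cuts in an interval deletes $O(nh)$ points and leaves at most $n+1$ intervals.

*Step 3: following the descendants of the handle.* Proceeding through times $s\ge t-1$, each surviving interval $\mathcal K$ is assigned a set $\mathcal D$ of sites at times $t,\dots,s$. The following properties are maintained on $\mathcal K\times\mathcal U$.

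(a) All counts through time $s$ outside $\mathcal D\cup\{p\}$ are constant.

(b) Each $v\in\mathcal D$ has a parent in $\mathcal D\cup\{p\}$, and $\log\lambda_v$ is steep and at least $h$. Every other site through time $s$ with such a parent has log rate at most $-h$.

(c) The log rates of any two sites in $\mathcal D$ differ by at least $h$, with constant sign.

These hold for $s=t-1$ with $\mathcal D$ empty. The construction will run for at most $r_0$ steps, so $|\mathcal D|\le Mr_0$. By (3.1), $\log X_v=\log\lambda_v+o(1)$ for $v\in\mathcal D$.

The following observation is used repeatedly.

> Let $F=\sum_vn_v\log\lambda_v$, with integers $|n_v|\le2d+1$ and sites through time $s+1$. If no site with $n_v\ne0$ has a parent in $\mathcal D\cup\{p\}$, then $F$ is constant. Otherwise $F$ is steep, and remains so after a slow function is added.

Indeed, (a) makes $F$ an affine function of the counts in $\mathcal D\cup\{p\}$. Each coefficient is an integer combination of one column of $A$. In the second case, (G1) makes at least one coefficient nonzero.

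If only the coefficient of $X_p$ is nonzero, the increments of $F$ have magnitude at least $c_*$. Otherwise, let $v$ have the largest rate among the sites in $\mathcal D$ with nonzero coefficient, and call that coefficient $\beta$. Since $X_p\le2\mu$, properties (b) and (c) give

$$
F=\text{constant}+\beta X_v(1+o(1)).
$$

The count $X_v$ is at least $e^h/2$. At each step in $k$ it changes in a fixed direction by a factor of at least $e^{c_*/3}$, whatever the values of $u$. The increments of $F$ therefore have a fixed sign and tend to infinity. This proves the observation.

To advance to time $s+1$, cut at $\log\lambda_v$ for every site $v$ at that time with a parent in $\mathcal D\cup\{p\}$. On each resulting interval, add to $\mathcal D$ those sites whose log rates are at least $h$. The others have count zero by (3.1). Then cut at the difference between each new log rate in $\mathcal D$ and every other log rate in $\mathcal D$. The observation justifies these cuts, and (a)–(c) now hold at time $s+1$.

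Call the interval *complete* if a step adds no site or reaches time $T$. Properties (a)–(c) then hold through time $T$. If an interval is still incomplete at time $t+r_0-1$, stop. Every trajectory over such an interval has a live path of $r_0$ sites starting at time $t$ with rate at least $e^h$.

*Step 4: comparing volumes.* On a complete interval, covariates and rates outside the time window $[t,t+r_0]$ are constant. Define the *pool* to consist of all heavy sites inside this window and all candidates outside it. Continue only on intervals whose pool has at most $2\log T$ sites.

For a set $I$ in the pool, the determinant $D_V(I)$ is a polynomial of degree at most $d$ in the varying counts. It is either identically zero or a sum of a bounded number of terms

$$
P_\alpha(k)\prod_{v\in\mathcal D}X_v^{\alpha_v},
$$

with distinct exponent vectors $\alpha$ and nonzero polynomials $P_\alpha$. Delete all $k$ within distance $h$ of a complex root of one of these polynomials. On the remaining intervals, each $\log|P_\alpha(k)|$ is slow.

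By the observation, the logarithm of the absolute ratio of two terms is steep. Cut at all these functions. Each determinant that is not identically zero now equals a single term times $1+o(1)$. In particular, its sign does not depend on $u$.

For two sets $I,I'$ in the pool with nonzero determinants, it follows that

$$
\Delta=\log\frac{\operatorname{vol}_V(I)}{\operatorname{vol}_V(I')}=\sum_vn_v\log\lambda_v+\text{a slow function},
$$

where $|n_v|\le2d+1$ and

$$
n_v\equiv\mathbb 1\{v\in I\}-\mathbb 1\{v\in I'\}\pmod2.
$$

Thus $\Delta$ is slow or steep. If $b$ belongs to exactly one of the two sets, then $n_b$ is odd and $b$ has the parent $p$, so $\Delta$ is steep. Cut at every steep $\Delta$.

The construction has a bounded number of stages, each with at most $\log^CT$ cuts per interval. The set $E_{bp}$ of all deleted integers therefore has size at most $h\log^CT$, and it does not depend on $U_p$. If a fixed uniform lies outside $\mathcal U$, take $E_{bp}$ to be empty.

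*Step 5: returning to the observed trajectory.* By Lemma 3.5, w.h.p. for every candidate $b$ and handle $p$, the observed value of $X_p$ lies in a surviving complete interval whose pool has at most $2\log T$ sites. That pool contains all observed candidates. Two distinct sets of candidates with positive volumes therefore have volumes that differ by a factor of at least $e^{h_0}$: apply Step 4 to a site $b$ in their symmetric difference.

Together with (3.5) and Step 1, this gives $\|c_i\|\le T^{-5}$ for every $i\notin B_V$. Hadamard's inequality then gives

$$
\operatorname{vol}_V(I)\le T^{-10}\operatorname{vol}_V(B_V)\quad\text{for every }I\ne B_V.\tag{3.6}
$$

With (3.3), this proves (i).

For (ii), keep the observed $k$ and vary $u$. The window $[t,t+r_0]$ misses the first or the last third of the sample, so $J\succeq J_0/2$ for every $u$. By Step 1, all maximizers lie in the pool. Within the pool, each comparison with the original $B_V$ either has constant sign or changes by $o(1)$. By (3.6), the maximizer is unchanged, and Step 4 shows that its determinant keeps its sign.

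No site in $\mathcal D$ is light, since observed light counts are at most $T^{1/4}$. A light site with a parent in $\mathcal D$ has rate at most $e^{-h}$ and is omitted from $\zeta$ for every $u$. Every other light site has unchanged count and covariates, because additional fitted covariates are light. Thus $\zeta$ is unchanged.

For (iii), include among the subspaces the intercept axis of each heavy component. The volume of a single site of that component is then its rate. Let $\tau$ be the corresponding diagonal entry of $J_0$. The Cauchy–Schwarz inequality gives $q_i\ge\lambda_i/\tau$.

Apply Lemma 3.4(iii) to $r+1$ disjoint time intervals. With probability at least $1-C\epsilon-o(1)$, each contains a site of the component with rate at least $\tau/(2T)$. Its $r+1$ largest rates therefore belong to candidates. They are separated by factors of at least $e^{h_0}$ and satisfy (3.3). □

### 3.4 Proof of the main theorem

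*Proof of Theorem 3.1.* Write a parameter increment as $(\delta_H,\delta_L)$, according to the heavy and light blocks. Let $V$ be the projection of $N$ onto the heavy block, and let $N_L=\{\delta_L:(0,\delta_L)\in N\}$. Put $B=B_{\mathbb R^d}$.

W.h.p. $B_V\subset B$. To see this, suppose that $b\in B_V\setminus B$. Choose $\delta\in V$ with $w_b'\delta=1$ and $w_{b'}'\delta=0$ for the other sites $b'\in B_V$. Proposition 3.6(i) for $V$ gives $|w_i'\delta|\le T^{-5}$ for all $i\in B$. The same statement for $\mathbb R^d$ then gives $w_b'\delta=o(1)$, a contradiction.

*Residuals at the dominant sites.* List $B$ as $b_1,\dots,b_d$ by time and component. Let $Y$ record $\zeta$, the positions of $B_V$ in this list, and the signs of $D_V(B_V)$ and $D_{\mathbb R^d}(B)$.

Fix $k\le d$. For each deterministic site $b$, let $F_b$ be the event that, as $U_b$ ranges over $\mathcal U$, the pair $(B,Y)$ is constant and $b_k=b$. This event does not depend on $U_b$. On $F_b\cap\{U_b\in\mathcal U\}$, the vector $Z=(Y,(U_{b_l})_{l\ne k})$ does not depend on $U_b$ either.

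The events $F_b\cap\{U_b\in\mathcal U\}$ are disjoint, and their union holds w.h.p. by Proposition 3.6(ii). Integrating over $U_b$ on each of them gives

$$
\mathbb E\,\phi(U_{b_k},Z)=\mathbb E\int_0^1\phi(u,Z)\,du+o(1)
$$

uniformly over measurable $\phi$ with $|\phi|\le1$. Applying this for $k=1,\dots,d$ shows that $U_{b_1},\dots,U_{b_d}$ are asymptotically independent uniforms, independent of $Y$.

Put $\xi_i=(X_i-\lambda_i)/\lambda_i^{1/2}$. The rates in $B$ tend to infinity, so standardized Poisson quantiles converge to normal quantiles. Hence $\xi_H=(\xi_b)_{b\in B}$ is asymptotically standard normal and independent of $Y$.

*The heavy block.* Use the coordinates $s_H=(w_b'\delta_H)_{b\in B}$, so that $w_i'\delta_H=c_i's_H$ with $c_i$ defined relative to $B$. Proposition 3.6(i) gives

$$
\|\delta_H\|\le2e^{-R_T/2}\|s_H\|.\tag{3.7}
$$

The gradient of $\ell$ at $s_H=0$ is $\sum_ic_i\xi_i=\xi_H+o_P(1)$, since $\mathbb E\xi_i^2=1$. The negative Hessian is $\sum_ie^{z_i'\delta_H}c_ic_i'$.

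Let $s_H$ range over a bounded set. If $\lambda_i>T^{-2}$, then $z_i'\delta_H=c_i's_H/\lambda_i^{1/2}=o(1)$ uniformly, both on and off $B$. If $\lambda_i\le T^{-2}$, then (3.2) and (3.7) give $|z_i'\delta_H|\le|\log\lambda_i|/2$ and

$$
e^{z_i'\delta_H}\|c_i\|^2\le4e^{-R_T}\lambda_i^{1/2}\|z_i\|^2\le e^{-R_T}T^C.
$$

The negative Hessian is therefore $\mathrm{Id}+o_P(1)$ uniformly on bounded sets.

*The light block.* Lemma 2.2(i) and Hölder's inequality show that, for a light site $i=(t,m)$ and small $\eta$, the variables

$$
\lambda_i^{1/2}\|z_i\|\qquad\text{and}\qquad\lambda_i\|z_i\|^3\exp\Big\{\eta\sum_{j\in P_m}X_{t-1,j}\Big\}
$$

have finite stationary means. Thus the stationary information $\Sigma$ of the light block is finite. It is positive definite because $\pi$ charges every state.

By the ergodic theorem and the martingale central limit theorem, $T^{-1/2}$ times the light score converges to $N(0,\Sigma)$. W.h.p. the terms omitted from $\zeta$ have zero counts and total norm at most $T^{-3/2}\sum_i\lambda_i^{1/2}\|z_i\|=o_P(1)$. Hence $\xi_L=\Sigma^{-1/2}\zeta$ is asymptotically standard normal.

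Use the coordinates $s_L=(T\Sigma)^{1/2}\delta_L$. For bounded $s_L$, Lemma 3.3 gives

$$
|e^{z_i'\delta_L}-1|\le CT^{-1/2}\|z_i\|\exp\Big\{\eta\sum_{j\in P_m}X_{t-1,j}\Big\}.
$$

The ergodic theorem again makes the negative Hessian $\mathrm{Id}+o_P(1)$ uniformly on bounded sets.

*The statistics.* With $s=(s_H,s_L)$ and $\xi=(\xi_H,\xi_L)$, it follows that

$$
\ell(\theta+\delta)-\ell(\theta)=s'\xi-\tfrac12\|s\|^2+o_P(1)
$$

uniformly on bounded sets. Concavity and the Hessian bound give existence and uniqueness of $\hat\theta$ w.h.p., with $\hat s=\xi+o_P(1)$. Together with (3.7), this proves (iii). They also show that $\mathrm{LR}_N$ and $\mathrm W_N$ both equal $\operatorname{dist}(\xi,\tilde N)^2+o_P(1)$, where $\tilde N$ is the image of $N$ in the $s$ coordinates.

For a fixed linear map $\Psi$,

$$
N=\{(\delta_H,\Psi\delta_H+\delta_L):\ \delta_H\in V,\ \delta_L\in N_L\}.
$$

By (3.7), the term $\Psi\delta_H$ is negligible in the $s$ coordinates. By Proposition 3.6(i), the image of $V$ is the graph over the coordinates $B_V$ of a linear map of norm $O(T^{-5})$. The projection onto $\tilde N$ thus differs by $o_P(1)$ from the projection onto $\mathbb R^{B_V}\oplus\Sigma^{1/2}N_L$. Both statistics equal

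$$
\sum_{b\in B\setminus B_V}\xi_b^2+\operatorname{dist}(\xi_L,\Sigma^{1/2}N_L)^2+o_P(1).
$$

The two terms are asymptotically independent chi-squared variables. Their degrees of freedom sum to $r$, because $\dim N=\dim V+\dim N_L$. This proves (i).

For (ii), take $N=g^\perp$. The $t$-ratio equals $n'\xi+o_P(1)$, where $n$ is the unit normal to $\tilde N$ oriented by $g$. If $g$ has a nonzero light part, (3.7) shows that $n$ converges to a fixed vector in the light block.

Otherwise $B\setminus B_V$ is a single site $b$, and $n'\xi=\pm\xi_b+o_P(1)$. By Cramer's rule, the sign is determined by the position of $b$ and the signs of $D_V(B_V)$ and $D_{\mathbb R^d}(B)$. It is therefore a function of $Y$. In both cases the limit is standard normal. □

**Absence of a deterministic normalization.** Suppose that there is a heavy component and that deterministic matrices made the information and its inverse both tight. The intercept entry $\sum_t\lambda_{t,m}$ would then have a deterministic order of magnitude. Under stationarity, its values on the two halves of the sample would be comparable in probability. Proposition 3.6(iii) shows instead that they differ by a factor of at least $T^4$ w.h.p.

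## 4 Limits of validity

This section shows that two hypotheses of Theorem 3.1 cannot be removed. Section 4.1 treats absent edges out of heavy components, and Section 4.2 treats parameters outside general position.

### 4.1 Absent edges out of heavy components

A heavy covariate with coefficient zero can give all the leverage to an observation whose rate is bounded. The residual of that observation is not approximately normal.

**Proposition 4.1.**

*(i) Consider an ergodic process in general position in which $j$ is heavy, $m$ has no parents, and $e^{\nu_m}$ is not an integer. Fit the true support together with the edge $j\to m$. The likelihood ratio statistic for $a_{mj}=0$ is w.h.p. bounded below by a positive constant, so it does not converge to $\chi_1^2$.*

*(ii) Let $M=5$ and $\nu=(0,0,0,0,-4)'$, and let the only nonzero entries of $A$ be $a_{21}=a_{32}=1$ and $a_{42}=\sqrt2$. Fit the true support together with the edges $3\to5$ and $4\to5$. The nominal 5% likelihood ratio test of $a_{53}=a_{54}=0$ rejects w.h.p.*

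*Proof.* Both statistics can be bounded below by keeping the intercept of the target component at its null estimate and choosing values for the added coefficients. Write $\lambda$ for the target's true mean, which the null fit estimates consistently. Shifting the log rate by $s$ at a time with response $y$ changes the log-likelihood by $ys-\lambda(e^s-1)+o_P(1)$ when $s=O_P(1)$.

(i) Give $a_{mj}$ the value $s/\max_tX_{t-1,j}$. By Proposition 3.6(iii), applied to the true support, and by (3.1), the shift is $s$ at one time and $O(T^{-4})$ at all others. The other times contribute $o_P(1)$ in total. Take $|s|$ small and fixed, with the sign of $y-\lambda$. Since $y$ is an integer and $\lambda$ is not, the gain is bounded below by a positive constant.

(ii) The process is ergodic and in general position, and components $3$ and $4$ are heavy. Rank the times in decreasing order of $\lambda_{t-1,3}$. Since $\lambda_{t-1,4}=\lambda_{t-1,3}^{\sqrt2}$, this also ranks the rates of component $4$.

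Let $t^*$ be the first time in this order with response $y=X_{t^*,5}>0$. Component $5$ is independent of the others, so the rank of $t^*$ and the value $y$ are tight. Put $s=\log(y/\lambda)$ and choose

$$
a_{53}=\frac{s+1}{X_{t^*-1,3}},\qquad a_{54}=-\frac1{X_{t^*-1,4}}.
$$

The shift at $t^*$ is $s$. At each time of higher rank it is $(s+1)R(1+o_P(1))-R^{\sqrt2}(1+o_P(1))$ for some $R\ge T^5$. This shift is negative and the response is zero, so the likelihood increases. Times of lower rank contribute $o_P(1)$ in total. The statistic is therefore at least

$$
2\{y\log(y/\lambda)-y+\lambda\}+o_P(1)\ge6+2e^{-4}+o_P(1).
$$

The 5% critical value of $\chi_2^2$ is $2\log20<6$. □

### 4.2 Exceptional parameters

Exact cancellation between large counts can confine the estimator to one side of the true parameter.

**Proposition 4.2.** *Let $M=6$ and $\nu=0$, and let the nonzero entries of $A$ be*

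$$
a_{21}=1,\qquad a_{32}=a_{42}=4,\qquad a_{52}=3,\qquad a_{63}=1,\qquad a_{64}=a_{65}=-1.
$$

*The process is ergodic, but the conclusions of Theorem 3.1 do not all hold when the true support is fitted.*

*Proof.* The graph has no cycles, so the process is ergodic. Suppose that the conclusions hold, and put $\hat\gamma=\hat a_{63}+\hat a_{64}$. Then $\hat\theta=O_P(1)$ and $\mathbb P(\hat\gamma>0)\to1/2$.

Let $\mu_t=\exp\{4X_{t-2,2}\}$. By (3.1), w.h.p. whenever $\mu_t\ge\log^6T$,

$$
\log\lambda_{t,6}\le2\mu_t^{2/3}-\tfrac12\mu_t^{3/4}\le-2\log T,
$$

and so $X_{t,6}=0$. At the other times, the parent counts are at most $2\log^6T$. Hence w.h.p.

$$
\sum_tX_{t,6}(1+X_{t-1,3})\le\exp\{4\log^6T\}.\tag{4.1}
$$

The score equation for the intercept equates the sum of the fitted rates of component $6$ with $\sum_tX_{t,6}$. Each of its fitted log rates is therefore at most $4\log^6T$.

At the time when $\mu_t$ attains its maximum $\mu$, the fitted log rate equals $\hat\gamma\mu+O_P(\mu^{3/4})$. Thus $\max(\hat\gamma,0)=O_P(\mu^{-1/4})$. Component $3$ is heavy, and the proofs of Lemmas 2.2(ii) and 3.4(i) do not use general position. They give $\log\mu\ge T^{c/\log\log T}$ w.h.p.

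On the event $\hat\gamma>0$, subtracting $\hat\gamma$ from $\hat a_{63}$ produces a parameter satisfying $a_{63}+a_{64}=0$. This lowers the log-likelihood by at most $\hat\gamma\sum_tX_{t,6}X_{t-1,3}$, which is $o_P(1)$ by (4.1). The likelihood ratio statistic for this true hypothesis thus tends to zero on an event of probability tending to $1/2$. This contradicts a $\chi_1^2$ limit. □

## 5 Discussion

**Findings.** For almost every first-order parameter, ergodicity suffices for standard likelihood inference on the true support. No moment condition is needed, and the estimator requires no trimming or reweighting. The conclusion carries over to a maximum likelihood refit after any selection method that recovers the true support with probability tending to one.

Testing absent edges requires more care. Within the setting of Theorem 3.1, tests of edges out of light components are valid. Proposition 4.1 shows that tests of edges out of heavy components can report links that do not exist.

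**Challenges encountered.** The results are pointwise in the parameter and give no rate for the distributional approximation. When excitatory coefficients are small, very long series may be needed before extreme counts dominate. General position is sufficient, and Proposition 4.2 shows that some exclusion is necessary, but the exact exceptional set has not been determined.

**Future work.** Lemma 3.5 uses the conditional independence of the parents of an observation. This fails at higher orders, where an older covariate can influence a newer one, so a different argument would be needed for GVAR($D$) processes. Transient processes, growing dimension, and calibration of tests for absent edges out of heavy components are also not covered here.
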